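# Stable sets, rounds of multi-row cuts and the Chvátal closures

Claude

*Autonomous unpublished manuscript*

**Abstract**

Campêlo and Cornuéjols proved that one round of split cuts is no stronger than one round of Chvátal cuts for the edge formulation of the stable set problem. We study how much of this survives when the rounds are repeated. We allow any 0/1 packing polytope in dimension $n$ and all cuts that use the integrality of $k$ integer linear forms. We show that $r$ rounds of such cuts are matched within a factor $r+1+\varepsilon$ by a number of Chvátal rounds polynomial in $r$, $k$, $1/\varepsilon$ and $\log n$. The constant $r+1$ is optimal for every fixed $r$ and $k$, even if $\gamma n$ Chvátal rounds are allowed for a small constant $\gamma>0$. For split cuts and the edge formulation, the corresponding factor is asymptotic to $r$. It exceeds one as soon as $r\ge2$.

## 1 Introduction

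Let $G=(V,E)$ be a simple graph with $n$ vertices, and let $\mathrm{STAB}(G)$ be the convex hull of the incidence vectors of its stable sets. These vectors are the integer points of the *edge formulation*

$$P(G)=\{x\in[0,1]^V:\ x_u+x_v\le1,\ uv\in E\}.\tag{1}$$

A set $D\subseteq\mathbb R^V_+$ is *down-closed* if $0\le x\le y\in D$ implies $x\in D$. A *packing polytope* is a down-closed rational polytope $P\subseteq[0,1]^V$ that contains the unit vectors. Its integer hull is denoted by $P_I$. Besides (1), the usual relaxations of set packing and multidimensional knapsack problems are of this type.

We compare two ways of strengthening a compact convex set $Q\subseteq\mathbb R^V$. The Chvátal closure $C(Q)$ consists of the points that satisfy $ax\le\lfloor\max_{y\in Q}ay\rfloor$ for all $a\in\mathbb Z^V$ [6]. The *$k$-row closure*, called the $k$-dimensional lattice closure in [10], is

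$$R_k(Q)=\bigcap_{\Pi\in\mathbb Z^{k\times V}}Q_\Pi,\qquad\text{where }\ Q_\Pi=\operatorname{conv}\{x\in Q:\ \Pi x\in\mathbb Z^k\}.\tag{2}$$

For $k=1$, this is the split closure $S(Q)$ of [8], and $R_k(Q)\subseteq S(Q)\subseteq C(Q)$. The set $R_k(Q)$ satisfies the $k$-branch split cuts. It also satisfies the intersection cuts from any $k$ tableau rows with integer basic variables, and their trivial liftings. It need not satisfy group cuts that exploit the integrality of all the nonbasic variables. We write $C^t$, $S^t$ and $R_k^t$ for the $t$-fold iterates. Strength is measured by

$$\operatorname{gap}(Q,Q')=\sup_{c\ge0,\ c\ne0}\ \frac{\max\{cx:x\in Q\}}{\max\{cx:x\in Q'\}},$$

which is at most $\lambda$ whenever $Q\subseteq\lambda Q'$.

A basic question about cutting planes is how much is gained by going beyond Chvátal cuts. For mixed integer sets, two-row cuts can be arbitrarily stronger than one round of split cuts [3]. In contrast, Campêlo and Cornuéjols [5] showed that, for (1), the Chvátal closure, the split closure and the intersection of all corner polyhedra coincide. All three are obtained by adding the odd cycle inequalities. The bounds given by individual corner relaxations of (1) were analyzed in [9]. These results concern the first round, whose bases have a simple combinatorial structure.

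For later rounds, the closest work is that of Bodur, Del Pia, Dey and Molinaro [4]. They proved that a round of split cuts shrinks a packing polytope by a factor of at most 2, and they obtained factors depending on $k$ for multi-branch and lattice-free cuts. This gives $\operatorname{gap}(C^t(P),S^r(P))\le2^r$ for all $t$. Complete graphs show that $r$ rounds can indeed improve the linear programming bound exponentially [6]. As for separations, the Chvátal rank of a polytope in the cube can be quadratic in $n$ [14], whereas its split rank is at most $n$.

Here, we prove that Chvátal cuts reproduce all of this exponential improvement except for a factor linear in $r$. We also find this factor exactly. It does not depend on the number of rows.

**Theorem 1.** *Let $r,k\ge1$ be integers and $0<\varepsilon\le1$.*

1. *Every packing polytope $P$ of dimension $n$ satisfies $C^T(P)\subseteq(r+1+\varepsilon)R_k^r(P)$, where $T$ is bounded by a polynomial in $r$, $k$, $1/\varepsilon$ and $\log n$.*
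2. *There are $\gamma=\gamma(r,\varepsilon)>0$ and packing polytopes $P$ of arbitrarily large dimension $n$ such that $\operatorname{gap}(C^t(P),R_k^r(P))\ge r+1-\varepsilon$ for all $t\le\gamma n$.*

For the edge formulation, the theorem of [5] saves one unit, and the number of Chvátal rounds becomes independent of the graph.

**Theorem 2.** *The edge formulation $P=P(G)$ has the following properties.*

1. *For $r\ge1$ and $0<\varepsilon\le1$, every graph satisfies $C^T(P)\subseteq(1+\varepsilon)\,r\,S^r(P)$, where $T=O(r\varepsilon^{-2}(r+\log(1/\varepsilon)))$.*
2. *For $r\ge64$, there are arbitrarily large graphs with $\operatorname{gap}(C^t(P),S^r(P))\ge r-8\log_2r-5$ for all $t\le n/(2r)^{34}$.*
3. *For an absolute constant $\gamma>0$, there are arbitrarily large graphs with $S^2(P)=\mathrm{STAB}(G)$ and $\operatorname{gap}(C^t(P),S^2(P))\ge1+\gamma$ for all $t\le\gamma n$.*

Section 2 shows that $k$ integrality conditions can be enforced by changing only a part of a point, whose total mass is bounded. Section 3 describes how Chvátal cuts act on inequalities with small right-hand side. These facts give the upper bound in Section 4. The matching examples are built in Section 5, and Section 6 treats the edge formulation. Throughout, $x(U)=\sum_{v\in U}x_v$, and $\chi^U$ is the incidence vector of $U$.

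## 2 The structure of k rows

We use the flatness theorem in the following form [2]. There is a number $\omega=\omega(k)=O(k^{3/2})$, with $\omega\ge1$, that has this property. Let $\Lambda$ be a full-rank lattice in a space $W$ with $1\le\dim W\le k$, and let $X\subseteq W$ be a nonempty compact convex set disjoint from $\Lambda$. Then some nonzero linear function on $W$ is integral on $\Lambda$ and varies by less than $\omega$ on $X$.

Absolute values of vectors are taken componentwise.

**Lemma 1.** *Let $\Pi\in\mathbb Z^{k\times V}$, $y\in\mathbb R_+^V$ and $m>0$. There are $y',y'',z\in\mathbb R_+^V$ with*

$$y=y'+y'',\qquad z\le y'',\qquad y'(V)\le km,\qquad z(V)\le km,$$

*such that, for every $\mu>0$, the point $\mu y''$ is a convex combination of points $x$ satisfying*

$$\Pi x\in\mathbb Z^k,\qquad|x-\mu y''|\le(\omega/m)z.\tag{3}$$

**Proof:** Denote the columns of $\Pi$ by $\pi_v$. For a subspace $W\subseteq\mathbb R^k$, let $O(W)=\{v:\pi_v\notin W\}$. Choose $W$ of minimum dimension subject to

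$$y(O(W))\le(k-\dim W)m.$$

The choice is possible because $\mathbb R^k$ qualifies. By minimality, $W$ is spanned by the columns it contains, so $\Lambda=W\cap\mathbb Z^k$ has full rank in $W$. Let $y'$ agree with $y$ on $O(W)$ and vanish elsewhere, and let $y''=y-y'$. If $W=\{0\}$, then $\Pi y''=0$ and we take $z=0$. Assume now that $W\ne\{0\}$.

Again by minimality, $y''(O(W'))>m$ for every hyperplane $W'$ of $W$. Let $z$ minimize $z(V)$ subject to $0\le z\le y''$ and

$$z(O(W'))\ge m\quad\text{for every hyperplane }W'\text{ of }W.\tag{4}$$

There are finitely many distinct constraints in (4), and each $v$ with $z_v>0$ appears in a tight one. The intersection of all the tight hyperplanes is already the intersection of at most $k$ of them. Hence, at most $k$ tight constraints cover the support of $z$, and $z(V)\le km$.

The points satisfying (3) form a compact set. Suppose that $\mu y''$ is not in its convex hull. Then some closed halfspace with $\mu y''$ on its boundary contains none of these points. Let $X$ be the intersection of this halfspace with the box $|x-\mu y''|\le(\omega/m)z$. The set $\Pi X$ lies in $W$ and is disjoint from $\Lambda$.

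Take any nonzero linear function $\varphi$ on $W$ that is integral on $\Lambda$. Define $\Delta_v=(\omega/m)z_v\operatorname{sign}\varphi(\pi_v)$ on the support of $z$, and $\Delta_v=0$ elsewhere. The set $X$ contains $\mu y''$ and at least one of the points $\mu y''\pm\Delta$. By (4),

$$\varphi(\Pi\Delta)=\frac\omega m\sum_{v:\,z_v>0}z_v|\varphi(\pi_v)|\ \ge\ \frac\omega m\,z(O(\ker\varphi))\ \ge\ \omega.$$

This contradicts the flatness theorem. □

A first consequence is a bound of the type obtained in [4]. We need it only to handle very small coordinates. Let $\lambda=4k\omega$ and, for a packing polytope $P$, define

$$D_j=\operatorname{conv}(P_I\cup\lambda^{-j}P).\tag{5}$$

The convex hull of a union of down-closed sets is down-closed, and so is $D_j$.

**Lemma 2.** *For every $j\ge0$, $D_j\subseteq R_k^j(P)$.*

**Proof:** The operator $R_k$ is monotone and keeps all integer points. By induction, it suffices to show that $D=D_j$ satisfies $\lambda^{-1}D\subseteq D_\Pi$ for every $\Pi$.

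Let $y\in\lambda^{-1}D$, and apply Lemma 1 with $m=1/(2k)$ and $\mu=\omega/m=\lambda/2$. The points in (3) satisfy $0\le x\le\lambda y$, and so they belong to $D$. Thus $\mu y''\in D_\Pi$. Since $0\in D_\Pi$ and $\mu\ge2$, we get $2y''\in D_\Pi$. Also, $2y'(V)\le1$, so $2y'$ is a convex combination of $0$ and the unit vectors. It follows that $y\in D_\Pi$. □

## 3 The inequalities with small right-hand side

In this section and the next one, $P$ is a packing polytope. We first show that valid inequalities with small right-hand side appear after few Chvátal rounds. The averaging step below was used for unit coefficients in [6, 7]. To handle general coefficients, we add an argument on faces of the kind used in [11]. We rely on two results of Schrijver [15]: if $Q$ is a rational polytope, then so is $C(Q)$, and $C(F)=F\cap C(Q)$ for every face $F$ of $Q$.

**Lemma 3.** *Let $a\in\mathbb Z_+^V$ have at most $s$ nonzero entries, where $s\ge1$, and let $\beta$ be a positive integer. If $ax\le\beta$ is valid for $P_I$, then it is valid for $C^t(P)$ with $t=O(\beta\log(2\beta s))$.*

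**Proof:** For a subset $U$ of the support of $a$, write $a_Ux=\sum_{v\in U}a_vx_v$. Say that $j$ is *reached* at time $t$ if $a_Ux\le\beta$ is valid for $C^t(P)$ whenever $|U|\le j$. Since $P$ contains the unit vectors, $a_v\le\beta$ for all $v$, and 1 is reached at time 0.

Suppose that $j$ is reached at time $t$, and let $|U|=j'>j$. Averaging over the $j$-subsets of $U$ and rounding, we find that

$$a_Ux\le\lfloor\beta j'/j\rfloor\quad\text{on }C^{t+1}(P).\tag{6}$$

First, take $j'=j+1$. Assume that $a_Ux\le\beta'$ is valid for $C^{t'}(P)$, where $t'\ge t$ and $\beta'>\beta$ is an integer. Let $F$ be the face on which equality holds. For each $v\in U$, the inequality $a_{U\setminus\{v\}}x\le\beta$ gives $x_v>0$ on $F$, and therefore $x_v=1$ on $C(F)$. A point of $C(F)$ would yield $\chi^U\in P$ and $a\chi^U=\beta'>\beta$, which is impossible. So $F\cap C^{t'+1}(P)=\emptyset$, and $a_Ux\le\beta'-1$ is valid for $C^{t'+2}(P)$.

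Starting from (6), we conclude that $j+1$ is reached at time $t+1+2\lfloor\beta/j\rfloor$. Summing over $j$ shows that $2\beta$ is reached at time $O(\beta\log(2\beta))$.

Now, for $j\ge2\beta$, take $j'=j+\lceil j/(2\beta)\rceil$. Then $j'<j+j/\beta$, and the right-hand side of (6) is $\beta$ for all sizes between $j$ and $j'$. Each further round thus multiplies the size reached by at least $1+1/(2\beta)$. The result follows. □

Conversely, Chvátal rounds have little effect on a point that satisfies all such inequalities. This scaling argument comes from [7]; see also [16].

**Lemma 4.** *Let $h>0$. Suppose that $y\in P$ satisfies every integral inequality $ax\le\beta$ that is valid for $P_I$ and has $\beta<h$. Then $(1+1/h)^{-t}y\in C^t(P)$ for all $t$. In particular, for $c\ge0$,*

$$\max\{cx:x\in C^t(P)\}\ge(1-t/h)\,cy.$$

**Proof:** Let $y^t=(1+1/h)^{-t}y$ and assume that $y^t\in C^t(P)$. For $a\in\mathbb Z^V$, let $\beta=\lfloor\max_{x\in C^t(P)}ax\rfloor\ge0$. The inequality $ax\le\beta$ is valid for $P_I$. If $\beta<h$, then $ay\le\beta$, and so $ay^{t+1}\le\beta$. Otherwise, $ay^{t+1}<(\beta+1)/(1+1/h)\le\beta$. □

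## 4 The multi-row closures

Fix $r$ and $k$, and let $\theta>0$ satisfy $\theta\mathbf 1\in P$. The value $\theta=1/n$ is always admissible. Denote by $Y_T$ the set of nonnegative vectors dominated by a point of $C^T(P)$, so that $C^T(P)\subseteq Y_T\subseteq P$. The next lemma says that the points of $Y_T$ with bounded mass nearly belong to the set $D_r$ of (5).

**Lemma 5.** *Let $w\ge1$ and $0<\eta\le1$. There is*

$$T=O\Big(\frac w\eta\log\frac{2w\lambda^r}{\eta\theta}\Big)$$

*such that every $z\in Y_T$ with $z(V)\le w$ belongs to $(1+2\eta)D_r$.*

**Proof:** Put $\tau=\eta\theta\lambda^{-r}$, $s=w/\tau$ and $\beta=\lceil w/\eta\rceil$. Let $T$ be the number of rounds given by Lemma 3 for $\beta$ and $s$. Write $z=z^1+z^2$, where $z^1$ keeps the entries larger than $\tau$ and $z^2$ keeps the others. Since $z^2\le\tau\mathbf 1$, we have $z^2\in\eta\lambda^{-r}P\subseteq\eta D_r$.

It remains to show that $z^1\in(1+\eta)P_I$. The polytope $P_I$ is down-closed and full-dimensional, so it is described by $x\ge0$ and inequalities $cx\le1$ with $c\ge0$. Given such a $c$, let $a_v=\lfloor\beta c_v\rfloor$ on the support of $z^1$ and $a_v=0$ elsewhere. The inequality $ax\le\beta$ is valid for $P_I$ and has at most $s$ nonzero coefficients. By Lemma 3, it holds on $Y_T$. Hence

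$$\beta\,cz^1\le az^1+z^1(V)\le\beta+w\le(1+\eta)\beta.\qquad□$$

We can now show that each round of $k$-row cuts increases the ratio additively.

**Lemma 6.** *Let $0<\eta\le1/5$, and let $T$ be given by Lemma 5 for $w=2rk\omega/\eta$. If $0\le j<r$, $1\le L\le2r-1$ and $Y_T\subseteq L\,R_k^j(P)$, then*

$$Y_T\subseteq(L+1+5\eta)\,R_k^{j+1}(P).$$

**Proof:** Let $Q=R_k^j(P)$ and $D=\operatorname{conv}(D_r\cup L^{-1}Y_T)$. The set $D$ is down-closed, and $D\subseteq Q$ by Lemma 2 and the hypothesis.

Fix $y\in Y_T$ and $\Pi\in\mathbb Z^{k\times V}$. Apply Lemma 1 with

$$\mu=\frac1{L+3\eta},\qquad m=\frac\omega{\eta\mu}.$$

The vectors $y'$, $y''$ and $z$ belong to $Y_T$. Since $km\le w$, Lemma 5 gives $y',z\in(1+2\eta)D_r$.

Every point $x$ in (3) satisfies

$$0\le\mu(y''-\eta z)\le x\le\mu(y''+\eta z).$$

The last vector lies in $\mu(L+\eta(1+2\eta))D\subseteq D$. Thus $x\in Q$, and we obtain $y''\in(L+3\eta)Q_\Pi$.

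On the other hand, Lemma 2 gives $D_r\subseteq R_k^r(P)\subseteq R_k^{j+1}(P)\subseteq Q_\Pi$, so that $y'\in(1+2\eta)Q_\Pi$. By convexity, $y=y'+y''\in(L+1+5\eta)Q_\Pi$. Since $\Pi$ was arbitrary, the lemma is proved. □

Start from $Y_T\subseteq P$ and apply Lemma 6 for $j=0,\dots,r-1$, with $\eta=\varepsilon/5$ and $L=1+(1+\varepsilon)j$. Using $\omega=O(k^{3/2})$, we get the following upper bound.

**Theorem 3.** *Let $P$ be a packing polytope with $\theta\mathbf 1\in P$, where $\theta>0$. For $r,k\ge1$ and $0<\varepsilon\le1$,*

$$C^T(P)\subseteq\big(1+(1+\varepsilon)r\big)\,R_k^r(P),\qquad\text{where }\ T=O\Big(\frac{rk^{5/2}}{\varepsilon^2}\Big(r\log(2k)+\log\frac1{\varepsilon\theta}\Big)\Big).$$

The first part of Theorem 1 follows by taking $\theta=1/n$ and replacing $\varepsilon$ with $\varepsilon/r$.

## 5 The extremal graphs

We look for a graph with two features. Its small induced subgraphs should behave as if the stability number were large, so that Lemma 4 applies. Obtaining this from the local sparsity of a random structure is a classical idea [1, 7]. In addition, the non-neighbors of each vertex should be covered by few cliques, so that split cuts make progress. Affine geometry allows us to have both.

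Let $q\ge8$ be a power of 2, and let $M$ be a positive multiple of $128q^{10}$. The affine space $\mathbb F_q^3$ has $q^2+q+1$ directions, and the $q^2$ lines of each direction partition the space. Take

$$N=(q^2+q+1)M$$

objects, called *blocks*, and assign each direction to $M$ of them.

A line $A$ lies in $q+1$ planes. Every direction other than that of $A$ is parallel to exactly one of these planes, and each plane accounts for $q$ such directions. So the blocks not parallel to $A$ fall into $q+1$ classes of size $qM$, one for each plane. Number the blocks of each class from 1 to $qM$. The $q+1$ blocks that receive a given number form an *$A$-group*. Groups of different lines are regarded as distinct.

**Lemma 7.** *The numberings can be chosen so that every set $U$ of at most $M/(128q^{10})$ blocks satisfies*

$$\sum_g\max\{|g\cap U|-1,\,0\}\le2|U|,\tag{7}$$

*where the sum runs over the groups of all the lines.*

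**Proof:** Choose all the numberings uniformly and independently, and fix $U$ with $|U|=s\ge1$. For each line $A$, reveal one at a time the numbers of the blocks in $U$ not parallel to $A$. There are at most $2q^4$ lines, so at most $2q^4s$ numbers are revealed. The sum in (7) counts the steps that repeat a number already revealed for the same line. Given the past, a step does so with probability at most $s/(qM-s)\le s/M$.

Since $N\le2q^2M$, the probability that (7) fails for some set of size $s$ is at most

$$\binom Ns\binom{2q^4s}{2s}\Big(\frac sM\Big)^{2s}\le\Big(\frac{2eq^2M}s\Big)^s\Big(\frac{eq^4s}M\Big)^{2s}=\Big(\frac{2e^3q^{10}s}M\Big)^s\le3^{-s}.$$

These bounds sum to less than 1. □

Fix such numberings. The graph $G_{q,M}$ has a vertex $(b,B)$ for each block $b$ and each line $B$ with the direction of $b$. Thus $n=q^2N\le2q^4M$. Two distinct vertices $(b,B)$ and $(b',B')$ are adjacent if

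1. $B\cap B'=\emptyset$; or
2. for some line $A$, the blocks $b$ and $b'$ are distinct members of one $A$-group, and both $B$ and $B'$ meet $A$.

The $q^2$ vertices of a block $b$ form a clique $K_b$. For an $A$-group $g$, the set $K_g=\{(b,B):b\in g,\ B\cap A\ne\emptyset\}$ is a clique of size $q(q+1)$.

**Lemma 8.** *Any vertex of $G_{q,M}$, together with all its non-neighbors, is covered by at most $N/q$ of the cliques $K_b$ and $K_g$. In particular, every stable set has at most $N/q$ vertices.*

**Proof:** Let $A$ be the line of the given vertex. The lines of all the vertices to be covered meet $A$. So it suffices to take the cliques of the $M$ blocks parallel to $A$ and of the $qM$ groups of $A$. Finally, $(q+1)M\le N/q$. □

**Lemma 9.** *Let $y=(1-4/q)q^{-2}\mathbf 1$, and let $P$ be any packing polytope with $P_I=\mathrm{STAB}(G_{q,M})$ and $y\in P$. For every $t\le n/(512q^{17})$,*

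$$\max\{x(V):x\in C^t(P)\}\ge(1-5/q)N.$$

**Proof:** Put $s=M/(128q^{10})$. For $X\subseteq V$, let $y^X$ agree with $y$ on $X$ and vanish elsewhere. We claim that $y^X\in P_I$ whenever $|X|\le s$.

Let $U$ be the set of blocks that occur in $X$, and let $U'\subseteq U$ be nonempty. By (7), the sum of $|g\cap U'|$ over the groups with $|g\cap U'|\ge2$ is at most $4|U'|$. So some block of $U'$ lies in at most four of these groups. Removing such blocks one at a time and reversing the order, we can order $U$ so that each block lies in at most four groups that contain an earlier block. Call the lines of these groups *forbidden* for the block.

Choose $p\in\mathbb F_q^3$ uniformly. For each $b\in U$, select the vertex $(b,B)$ with $p\in B$, unless $p$ lies on a line forbidden for $b$. All the selected lines contain $p$, so no edge of the first type joins two selected vertices. Suppose that selected vertices $(b,B)$ and $(b',B')$ are joined by an edge of the second type, coming from a line $A$. Then $B$ and $B'$ lie in two different planes through $A$, which forces $p\in A$. But $A$ is forbidden for the later of $b$ and $b'$, a contradiction. Hence the selected set is stable.

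A line forbidden for $b$ is not parallel to $b$, so it meets $B$ in at most one point. Therefore $(b,B)$ is selected with probability at least $(q-4)/q^3$. This proves the claim.

Now let $ax\le\beta$ be an integral inequality that is valid for $P_I$ and violated by $y$, and let $X=\{v:a_v>0\}$. Since $ay^X\ge ay>\beta$, the claim gives $|X|>s$. Applying the claim to a subset $X'\subseteq X$ of size $s$, we get

$$\beta\ge ay^{X'}\ge s/(2q^2).$$

So Lemma 4 applies with $h=s/(2q^2)$. We have $y(V)=(1-4/q)N$ and $h/q\ge n/(512q^{17})$, and the result follows. □

We turn to split cuts. The recursion below resembles the one by which lift-and-project rounds move the uniform point of a clique through the values $1/2,1/3,1/4,\dots$ [12].

**Lemma 10.** *Let $Q\subseteq\mathbb R^V_+$ be compact and convex. Suppose that, for every $x\in Q$ and every block $b$,*

$$x(K_b)\le1,\qquad\text{and}\qquad x(K_b)=1\ \text{ implies }\ x(V)\le N/q.\tag{8}$$

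*Then $x(V)\le N/L_j$ on $S^j(Q)$, where*

$$L_j=\sum_{i=0}^j(1-1/q)^i\ \ge\ (j+1)\Big(1-\frac j{2q}\Big).$$

**Proof:** The cliques $K_b$ partition $V$, which gives the case $j=0$. Let $x\in S^{j+1}(Q)$ and $f=x(V)/N$. Choose $b$ with $\nu=x(K_b)\ge f$. The point $x$ is a convex combination of points of $S^j(Q)$ whose sum over $K_b$ is 0 or 1, and those of the second kind have total weight $\nu$. By (8), the induction hypothesis and $L_j\le q$,

$$f\le\frac\nu q+\frac{1-\nu}{L_j}\le\frac fq+\frac{1-f}{L_j}.$$

This rearranges to $fL_{j+1}\le1$. The estimate for $L_j$ follows from $(1-1/q)^i\ge1-i/q$. □

Let $P_{q,M}$ be obtained from the edge formulation of $G_{q,M}$ by adding, for every block $b$,

$$x(K_b)\le1,\qquad\frac{x(V)}N+\frac q4\,x(K_b)\le\frac1q+\frac q4.$$

By Lemma 8, these inequalities are valid for the stable sets. They imply (8), and they are satisfied by the point $y$ of Lemma 9, since $y(K_b)=y(V)/N=1-4/q$. Lemmas 9 and 10 then give the following.

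**Theorem 4.** *For $P=P_{q,M}$, all $r,k\ge1$ and all $t\le n/(512q^{17})$,*

$$\operatorname{gap}(C^t(P),R_k^r(P))\ge\operatorname{gap}(C^t(P),S^r(P))\ge(r+1)\Big(1-\frac5q\Big)\Big(1-\frac r{2q}\Big).$$

*The bound holds already for the objective $c=\mathbf 1$.*

Choosing $q$ large in terms of $r$ and $\varepsilon$, and then letting $M$ grow, proves the second part of Theorem 1.

## 6 The edge formulation

By [5], $C(P(G))=S(P(G))$, and this polytope is obtained from (1) by adding the odd cycle inequalities. It is a packing polytope that contains $\frac13\mathbf 1$. For $r\ge2$, apply Theorem 3 to it with $k=1$, $\theta=1/3$ and $r-1$ rounds. This gives the first part of Theorem 2, whose case $r=1$ is the equality just quoted.

For the second part, we show that logarithmically many rounds of split cuts produce property (8).

**Lemma 11.** *Let $q=2^\kappa$ and $P=P(G_{q,M})$. Then $Q=S^{4\kappa+1}(P)$ satisfies* (8).

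**Proof:** The inequalities of the cliques of size $s$ give those of size at most $2s-1$ in one Chvátal round, by averaging and rounding [6]. Since $q(q+1)\le2^{2\kappa+1}$, the inequalities of all the cliques $K_b$ and $K_g$ hold on $Q_0=S^{2\kappa+1}(P)$.

We prove the following by induction on $i$: if $X\subseteq K_b$, $|X|\le2^i$, $x\in S^i(Q_0)$ and $x(X)=1$, then $x(V)\le N/q$. When $X$ is a single vertex, $x$ vanishes on its neighbors, and Lemma 8 gives the bound. Otherwise, partition $X$ into sets $X_1$ and $X_2$ of size at most $2^{i-1}$. The point $x$ is a convex combination of points $x'\in S^{i-1}(Q_0)$ with $x'(X_1)$ integral. Each of them has $x'(X)\le1$, and therefore $x'(X)=1$. So $x'(X_1)=1$ or $x'(X_2)=1$, and the induction hypothesis applies. The case $i=2\kappa$ and $X=K_b$ is the lemma. □

Given $r\ge64$, choose $q=2^\kappa$ with $r^2\le q<2r^2$. Then $4\kappa+1<8\log_2r+5\le r$ and $512q^{17}\le(2r)^{34}$. Use Lemma 9 for the Chvátal closures, and Lemmas 10 and 11 with $j=r-4\kappa-1$ for the split closures. For $t\le n/(2r)^{34}$, we obtain

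$$\operatorname{gap}(C^t(P),S^r(P))\ge\Big(1-\frac5{r^2}\Big)\Big(r-4\kappa-\frac12\Big)\ge r-4\kappa-1\ge r-8\log_2r-5.$$

This is the second part of Theorem 2.

The third part needs a different graph. Let $X=(U,F)$ be a cubic bipartite graph with $N$ vertices and second eigenvalue at most $2\sqrt2$. Such graphs exist for arbitrarily large $N$ [13]. Every set $U'\subseteq U$ with $|U'|\le N/2$ is left by at least $\frac12(3-2\sqrt2)|U'|\ge|U'|/12$ edges. Summing over the level sets of an integer vector $a$, with an integer median $\mu$ on $U$, gives

$$\sum_{zz'\in F}|a_z-a_{z'}|\ge\frac1{12}\sum_{z\in U}|a_z-\mu|.\tag{9}$$

Color the edges of $X$ properly with $0,1,2$. Form $H$ by replacing each edge of color $\tau$ with a path of four edges, colored $\tau,\tau+1,\tau+2,\tau$ modulo 3. Each color is missed by exactly one inner vertex of each path. The edges of color $\sigma$ form a matching of size $2N$. Denote by $V_\sigma$ the set of vertices that it covers, and notice that $U\subseteq V_\sigma$.

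To obtain $G$, add four vertices $u_0,u_1,u_2,u_2'$, pairwise adjacent except for $u_2$ and $u_2'$. For $\sigma=0,1$, join $u_\sigma$ to the vertices of $H$ outside $V_\sigma$. Join each vertex of $H$ outside $V_2$ to $u_2$ if it is the middle vertex of its path, and to $u_2'$ otherwise. Then $n=11N/2+4$.

**Lemma 12.** *For this graph, $S^2(P(G))=\mathrm{STAB}(G)$ and, for all $t$,*

$$\operatorname{gap}(C^t(P(G)),\mathrm{STAB}(G))\ge\Big(1+\frac1{1440}\Big)\Big(1-\frac{2t}N\Big).$$

**Proof:** The graph $G-\{u_0,u_1\}$ is bipartite, one side being formed by $U$, the middle vertices and $u_2'$. So every point of $P(G)$ with $x_{u_0}$ and $x_{u_1}$ integral belongs to $\mathrm{STAB}(G)$. Splitting on these two variables in turn writes any point of $S^2(P(G))$ as a convex combination of such points. This proves the first statement.

Let $I_0=\{u_0\}$, $I_1=\{u_1\}$ and $I_2=\{u_2,u_2'\}$. Define $x^\sigma$ to be 1 on $I_\sigma$ and 0 outside $I_\sigma\cup V_\sigma$. On an edge of color $\sigma$ that meets $U$, give both ends the value $1/2$. On any other edge of color $\sigma$, give $3/4$ to the middle vertex of the path and $1/4$ to the other end.

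Each remaining edge of $H[V_\sigma]$ joins a vertex of $U$ to a vertex of value $1/4$. Hence we can move an amount $1/8$ along every edge of color $\sigma$, in either direction, without violating an edge inequality. The resulting points are in $\mathrm{STAB}(G)$, because $H$ is bipartite and $I_\sigma$ has no neighbor in $V_\sigma$. Let $\bar x=(x^0+x^1+x^2)/3$. By the triangle inequality and (9), every integral inequality $ax\le\beta$ valid for $\mathrm{STAB}(G)$ satisfies

$$\beta\ge a\bar x+\frac1{24}\sum_{vv'\in E(H)}|a_v-a_{v'}|\ge a\bar x+\frac1{288}\sum_{z\in U}|a_z-\mu|.\tag{10}$$

Put $y=\bar x+\frac1{288}\chi^U$. Since $\bar x$ equals $1/2$ on $U$ and $1/4$ on the neighbors of $U$, we have $y\in P(G)$. If $ay>\beta$, then (10) gives $a(U)>\sum_{z\in U}|a_z-\mu|\ge a(U)-N\mu$, and so $\mu\ge1$. At least $N/2$ vertices of the stable set $U$ then have $a_z\ge1$, which implies $\beta\ge N/2$. Thus Lemma 4 applies to $y$ with $h=N/2$.

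Finally, let $c$ be 1 on $H$, $3N$ on $u_0$ and $u_1$, and $3N/2$ on $u_2$ and $u_2'$. A stable set containing some $I_\sigma$ has weight at most $3N+2N$. Any other stable set collects at most $3N/2$ outside $H$, at most $2N$ in $V_0$, and at most $3N/2$ in the rest of $H$. So the maximum weight is at most $5N$, whereas $cy=(5+1/288)N$. Lemma 4 completes the proof. □

Since $n=11N/2+4$, Lemma 12 gives the third part of Theorem 2.

We close with a remark on the number of Chvátal rounds. The number of rows does not affect the factor in Theorem 3, but it must affect $T$. Indeed, $R_n(P)=P_I$. For the edge formulation of $G_{16,M}$, Lemmas 8 and 9 leave a gap of at least 11 with respect to $P_I$ after $\Omega(n)$ Chvátal rounds. Together with Theorem 3 for $r=1$, $\varepsilon=1$ and $\theta=1/2$, this yields the following.

**Corollary 1.** *Let $T(k)$ be the least $T$ such that $C^T(P(G))\subseteq3R_k(P(G))$ for every graph $G$. Then $T(k)=\Omega(k)$ and $T(k)=O(k^{5/2}\log(2k))$.*

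## References

[1] S. Arora, B. Bollobás, L. Lovász and I. Tourlakis, Proving Integrality Gaps without Knowing the Linear Program, *Theory of Computing* 2 (2006) 19–51.

[2] W. Banaszczyk, A.E. Litvak, A. Pajor and S.J. Szarek, The Flatness Theorem for Nonsymmetric Convex Bodies via the Local Theory of Banach Spaces, *Mathematics of Operations Research* 24 (1999) 728–750.

[3] A. Basu, P. Bonami, G. Cornuéjols and F. Margot, On the Relative Strength of Split, Triangle and Quadrilateral Cuts, *Mathematical Programming* 126 (2011) 281–314.

[4] M. Bodur, A. Del Pia, S.S. Dey and M. Molinaro, Lower Bounds on the Lattice-Free Rank for Packing and Covering Integer Programs, *SIAM Journal on Optimization* 29 (2019) 55–76.

[5] M. Campêlo and G. Cornuéjols, Stable Sets, Corner Polyhedra and the Chvátal Closure, *Operations Research Letters* 37 (2009) 375–378.

[6] V. Chvátal, Edmonds Polytopes and a Hierarchy of Combinatorial Problems, *Discrete Mathematics* 4 (1973) 305–337.

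[7] V. Chvátal, W. Cook and M. Hartmann, On Cutting-Plane Proofs in Combinatorial Optimization, *Linear Algebra and Its Applications* 114/115 (1989) 455–499.

[8] W. Cook, R. Kannan and A. Schrijver, Chvátal Closures for Mixed Integer Programming Problems, *Mathematical Programming* 47 (1990) 155–174.

[9] G. Cornuéjols, C. Michini and G. Nannicini, How Tight is the Corner Relaxation? Insights Gained from the Stable Set Problem, *Discrete Optimization* 9 (2012) 109–121.

[10] S. Dash, O. Günlük and D.A. Morán R., Lattice Closures of Polyhedra, *Mathematical Programming* 181 (2020) 119–147.

[11] F. Eisenbrand and A.S. Schulz, Bounds on the Chvátal Rank of Polytopes in the 0/1-Cube, *Combinatorica* 23 (2003) 245–261.

[12] L. Lovász and A. Schrijver, Cones of Matrices and Set-Functions and 0–1 Optimization, *SIAM Journal on Optimization* 1 (1991) 166–190.

[13] A.W. Marcus, D.A. Spielman and N. Srivastava, Interlacing Families I: Bipartite Ramanujan Graphs of All Degrees, *Annals of Mathematics* 182 (2015) 307–325.

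[14] T. Rothvoß and L. Sanità, 0/1 Polytopes with Quadratic Chvátal Rank, *Operations Research* 65 (2017) 212–220.

[15] A. Schrijver, On Cutting Planes, *Annals of Discrete Mathematics* 9 (1980) 291–296.

[16] M. Singh and K. Talwar, Improving Integrality Gaps via Chvátal-Gomory Rounding, *Proceedings of APPROX 2010*, Lecture Notes in Computer Science 6302 (2010) 366–379.
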